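# How much can matrix parameters improve on projected SOR? Lower bounds for stationary splitting methods for the linear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound from below the asymptotic convergence factor of stationary splitting methods for the Linear Complementarity Problem (LCP). The matrix is fixed, and the factor is the worst one over all nondegenerate right-hand sides. The methods sweep in one direction and respect the graph of the matrix, but their coefficients and their finite memory are arbitrary. They include the projected Matrix Analogue of the AOR (MAAOR) method and the modulus-based AOR methods.

For every irreducible nonsingular $M$-matrix we obtain a lower bound in the form of Young's SOR formula. For the standard five-point test matrices other than the unshifted Laplacian and its sign variant, the best rate is asymptotically that of projected SOR as the grid grows. The same holds in any dimension for symmetric, uniformly diagonally dominant nearest-neighbour $M$-matrices with continuously varying coefficients. For the Laplacian on a grid of side $m$, the possible gain over projected SOR is asymptotically below $1.24$ in three dimensions and is $O(\sqrt{\log m})$ in two. These asymptotic statements allow memory polynomial in $m$.

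For linear systems the situation is the opposite. Every irreducible nonsingular $M$-matrix, suitably ordered, admits positive diagonal parameter matrices for which the MAAOR iteration matrix is nilpotent.

**AMS (MOS) Subject Classifications:** Primary 65F10. Secondary 90C33.

**Keywords:** linear complementarity problem, $M$-matrices, MAAOR, projected SOR, modulus-based methods, optimal parameters, principal minors.

**Running Title:** Lower bounds for splitting methods for the LCP

## 1 Introduction

For $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the *Linear Complementarity Problem (LCP)* asks for vectors $z,r$ such that

$$r=Az+q,\qquad z\ge0,\quad r\ge0,\qquad r^Tz=0. \tag{1.1}$$

Throughout, $A$ has positive principal minors, so that (1.1) has exactly one solution for each $q$ [4]. This covers the $H_+$-matrices and, in particular, the $M$-matrices, which are always taken to be nonsingular.

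Three lines of work on the choice of iteration parameters are relevant here.

a) *Projected methods.* Cryer [5] related the asymptotic behaviour of projected SOR to that of linear SOR on a principal submatrix, where the theories of Young [21] and Kahan [11] apply. Hadjidimos [8] replaced the two scalars of the AOR method by diagonal matrices. Hadjidimos and Tzoumas [10] applied the resulting MAAOR method to (1.1). They minimized a nonnegative majorizer of the error operator and arrived at Gauss–Seidel.

b) *Modulus-based methods.* These were developed by Bai [2], and their majorizers were optimized in [9]. Some of them coincide with projected methods [15]. A recent survey is [13].

c) *Lower bounds.* The bounds of Nemirovsky and Yudin [16] concern a number of steps smaller than the dimension, so they do not bound a spectral radius. Arjevani, Shalev-Shwartz and Shamir [1] bound the spectral radii of stationary methods on worst-case quadratics. They assume simultaneously triangularizable coefficients, and their bound weakens rapidly as the memory grows.

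As is stressed in [10], a comparison of majorizers does not tell which method is really faster. Two questions therefore remain. How much can be gained from matrix parameters? Can a well-tuned modulus-based method outperform the projected ones? We study both for the actual error operators, in a class of stationary one-directional sweeps that contains both families. Parameters may depend on $A$ in any way, but they must serve all $q$.

Let $\rho$ be the Jacobi spectral radius, and let $Y(\rho^2)$ be Young's optimal SOR factor. Our results are as follows.

1. For every irreducible $M$-matrix, each method in the class has factor at least $Y(\sigma)$, where $\sigma$ is explicit (Theorem 4.4). Up to finite-size corrections, $\sigma=\rho^{\chi g}$. Here $\chi$ describes the ordering, and $g$ counts the visits of an associated random walk to its starting point.
2. For large symmetric $M$-matrices that satisfy a diffusion estimate of dimension greater than two and have bounded $\chi$, the rate of projected SOR is optimal up to a constant (Corollary 4.1). For the three-dimensional Laplacian the constant is asymptotically below $1.24$ (Corollary 4.2).
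3. For two families of difference matrices, projected SOR is asymptotically optimal with constant one (Theorems 4.2 and 4.3). They contain the five-point test matrices of [10], except for the unshifted Laplacian and its sign variant. In that case a factor $O(\sqrt{\log m})$ is left open, where $m$ is the side of the grid.
4. For a linear system with an irreducible $M$-matrix in which each row after the first has a nonzero entry left of the diagonal, the optimal MAAOR spectral radius is zero (Theorem 5.1).

By the last result, the lower bounds cannot come from examining one linear system. We compare the iteration matrices belonging to different supports of the solution. Their traces depend on the support in a very restricted way, and yet these traces determine the principal minors of $A$.

Several tools are borrowed. Truncating the logarithm of a zero-free polynomial is Barvinok's method [3], which Regts [18] used to deduce decay of correlations. Symmetrization followed by a polynomial inequality is familiar from Boolean complexity [17]. The expansion of determinants in closed walks is classical [14]. Inverse eigenvalue problems with *complex* diagonal unknowns were solved by Friedland [7], and nilpotent iterations were obtained in [12] by adding a feedback term. Our real construction uses Wang's idea of perturbing a degenerate compensator [20].

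Section 2 defines the methods, and section 3 connects their factors with principal minors. The lower bounds are proved in section 4, and linear systems are treated in section 5. Examples and remarks follow in sections 6 and 7.

## 2 Splitting methods for the solution of the LCP

Let $N=\{1,\dots,n\}$, $n\ge2$. Positive diagonal scalings preserve the class of methods and the factors defined below, so we normalize

$$A=I-B,\qquad B=L+U,$$

with $L$ strictly lower and $U$ strictly upper triangular. Distinct nodes $i,j$ are *adjacent* if $a_{ij}\ne0$ or $a_{ji}\ne0$. Distances refer to this graph. The principal submatrix on $S\subseteq N$ is $A_S$, and $\det A_\emptyset=1$.

**Definition 2.1.** *A splitting method with memory $\nu\ge1$ consists of real matrices $M_0,\dots,M_\nu$ and $E_0,\dots,E_\nu$, independent of $q$, such that:*

*i) $\sum_lM_l=A$ and $\sum_lE_l=I$;*

*ii) $M_0$ and $E_0$ are lower triangular with positive diagonals;*

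*iii) all their off-diagonal entries vanish at nonadjacent pairs.*

*Its iterates are the nonnegative complementary pairs defined by*

$$\sum_{l=0}^{\nu}E_l\,r^{(k+1-l)}=\sum_{l=0}^{\nu}M_l\,z^{(k+1-l)}+q. \tag{2.1}$$

By (ii), one forward sweep determines the new pair uniquely. The main examples are the following.

a) For diagonal $R$ and positive diagonal $\Omega$, the projected MAAOR method [10] is

$$z^{(k+1)}=\Big(z^{(k)}+RL(z^{(k+1)}-z^{(k)})-\Omega(Az^{(k)}+q)\Big)_+ ,$$

where $(\cdot)_+$ is the componentwise positive part. It has $\nu=1$, $M_0=\Omega^{-1}(I-RL)$ and $E_0=I$. Projected SOR is the case $R=\Omega=\omega I$.

b) For positive diagonal $\Gamma$, the modulus-based method [2] is

$$(\Gamma+M)x^{(k+1)}=(M-A)x^{(k)}+(\Gamma-A)|x^{(k)}|-2q .$$

Put $z=(|x|+x)/2$ and $r=\Gamma(|x|-x)/2$. This gives (2.1) with $\nu=1$, $M_0=(\Gamma+M)/2$ and $E_0=M_0\Gamma^{-1}$. Every AOR or MAAOR choice of $M$ is admissible.

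c) Projected heavy-ball and Nesterov iterations with fixed diagonal parameters have $\nu=2$.

Call $q$ *nondegenerate* if the solution satisfies $z^*+r^*>0$, and let $S$ be the support of $z^*$. Each $S\subseteq N$ occurs for a nonempty open set of vectors $q$. Let $\Pi_S$ be the coordinate projection on $S$. Near the solution, (2.1) is an affine recurrence in $x=z-r$:

$$\sum_lK_l(S)\,x^{(k+1-l)}=-q,\qquad K_l(S)=M_l\Pi_S+E_l(I-\Pi_S). \tag{2.2}$$

Its error operator is the block companion matrix $T_S$ of order $\nu n$ with first block row $-K_0^{-1}[K_1,\dots,K_\nu]$. If $\rho(T_S)<1$, then $\rho(T_S)$ is the largest value of $\limsup_k\|x^{(k)}-x^*\|^{1/k}$ over starting data near the solution. For projected MAAOR, the nonzero eigenvalues of $T_S$ are those of the linear MAAOR matrix of $A_S$.

**Definition 2.2.** *The factor of a method is $\theta=\max_S\rho(T_S)$, and its rate is $-\log\theta$. The infimum of the factors of all splitting methods with memory $\nu$ is denoted by $\theta_\nu(A)$.*

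**Definition 2.3.** *The ordering has period $\chi$, an integer $\ge2$, if there are integers $\gamma_i$ such that*

$$1\le\gamma_i-\gamma_j\le\chi-1\quad\text{whenever } j<i \text{ are adjacent}.$$

*The colour of node $i$ is $\gamma_i \bmod \chi$.*

Period $2$ is Young's consistent ordering. A multicolour ordering with $\chi$ colours has period $\chi$, the natural ordering of a nine-point stencil has period $4$, and every ordering has period $n$.

For $s<1$ put

$$\omega(s)=\frac2{1+\sqrt{1-s}},\qquad Y(s)=|\omega(s)-1|=\frac{|s|}{(1+\sqrt{1-s})^2}.$$

On either side of zero, $Y$ increases with $|s|$. On $[0,1)$ it is the inverse of $\theta\mapsto4\theta/(1+\theta)^2$. Hence $-\log Y(e^{-\eta})=2\operatorname{arccosh}e^{\eta/2}$, which gives

$$2\sqrt\eta\le-\log Y(e^{-\eta})\le2\sqrt{e^\eta-1}\qquad(\eta>0). \tag{2.3}$$

The upper bounds we need are those of Young and Kahan, applied to principal submatrices.

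**Lemma 2.1.** *i) Let $\chi=2$, and let $B$ be diagonally similar over $\mathbb C$ to $\kappa H$, with $H$ real symmetric and $\kappa^2$ real. If $s=\kappa^2\rho(H)^2<1$, then projected SOR with $\omega=\omega(s)$ has factor $Y(s)$.*

*ii) Let $A$ be a symmetric $M$-matrix in any ordering, and let $\rho=\rho(B)$. Then projected SOR with $\omega=\omega(\rho^2)$ has factor at most $Y(\rho^2)^{1/2}$.*

**Proof:** i) Each $A_S$ is consistently ordered. Its SOR eigenvalues therefore satisfy $(\lambda+\omega-1)^2=\lambda\omega^2\mu^2$, where $\mu$ is an eigenvalue of $B_S$ [21]. By interlacing, $\mu^2$ lies between $0$ and $s$. Since $\omega^2s=4(\omega-1)$, both roots have modulus $|\omega-1|$.

ii) Put $t=\omega\rho/2$, so that $\omega=1+t^2$ and $t^2=Y(\rho^2)$. For a unit eigenvector $x$ of the SOR matrix of $A_S$, let $\xi=\omega x^HL_Sx$. Then $|\xi|\le t$, and the eigenvalue is $(\bar\xi-t^2)/(1-\xi)$. Its modulus is at most $t$ because

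$$t^2|1-\xi|^2-|\xi-t^2|^2=(1-t^2)(t^2-|\xi|^2)\ge0.\qquad\square$$

## 3 Convergence factors and principal minors

Fix a splitting method and an ordering of period $\chi$. Put $t_k(S)=\operatorname{tr}T_S^k$ and $K(\zeta)=\sum_l\zeta^lK_l(S)$. The companion structure gives

$$\det(I-\zeta T_S)=\frac{\det K(\zeta)}{\det K_0(S)}. \tag{3.1}$$

**Lemma 3.1.** *If the factor is at most $\theta<1$, then $|t_k(S)|\le\nu n\theta^k$. Moreover, there are real numbers $a_0,\dots,a_n$ such that*

$$-\log\det A_S=a_0+\sum_{i\in S}a_i+\sum_{k\ge1}\frac{t_k(S)}k\qquad\text{for all }S\subseteq N. \tag{3.2}$$

**Proof:** The first claim holds because $T_S$ has $\nu n$ eigenvalues. For the second, take $\zeta=1$ in (3.1). The determinant of $K(1)=A\Pi_S+I-\Pi_S$ is $\det A_S$, while

$$\det K_0(S)=\prod_{i\in S}(M_0)_{ii}\prod_{i\notin S}(E_0)_{ii}.$$

Finally, $-\log\det(I-T_S)=\sum_kt_k(S)/k$. □

**Lemma 3.2.** *For each $k\ge1$, the function $t_k(S)$ is a finite sum of terms, each of which depends only on $S\cap V$ for some set $V\subseteq N$ such that:*

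*i) $V$ has at most $k$ nodes of each colour;*

*ii) any two nodes of $V$ are at distance at most $\chi k/2$.*

**Proof:** Let $\Delta$ be the diagonal part of $K_0(S)$, and write

$$W(\zeta)=I-K(\zeta)\Delta^{-1}=\sum_l\zeta^lW_l .$$

The matrix $W_0$ is strictly lower triangular. Column $j$ of each $W_l$ depends on $S$ only through whether $j\in S$. Since $W(0)$ is nilpotent, (3.1) gives, for small $\zeta$,

$$\sum_{k\ge1}\frac{t_k(S)}k\zeta^k=-\log\det(I-W(\zeta))=\sum_{s\ge1}\frac{\operatorname{tr}W(\zeta)^s}s .$$

Thus $t_k(S)/k$ is the sum of the terms

$$\frac1s\prod_{a=1}^s(W_{l_a})_{i_{a-1}i_a},\qquad i_s=i_0,\quad l_1+\dots+l_s=k .$$

Such a term depends only on $S\cap V$, where $V=\{i_1,\dots,i_s\}$. It vanishes for all $S$ unless consecutive nodes are equal or adjacent, and $i_a<i_{a-1}$ whenever $l_a=0$. For the remaining terms define the integers

$$\tau_a=\gamma_{i_0}-\gamma_{i_a}+\chi(l_1+\dots+l_a).$$

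If $l_a=0$, then $\tau_a-\tau_{a-1}\ge1$ by Definition 2.3. If $l_a\ge1$, then $\tau_a-\tau_{a-1}\ge\chi-(\chi-1)=1$. Therefore

$$0=\tau_0<\tau_1<\dots<\tau_s=\chi k .$$

The colour of $i_a$ determines $\tau_a\bmod\chi$, and each residue occurs $k$ times in $\{1,\dots,\chi k\}$. This proves (i). The closed walk has $s\le\chi k$ steps, which proves (ii). □

Neither lemma involves the size of the parameters.

## 4 The best splitting method for the LCP

### 4.1 Difference matrices

**Theorem 4.1.** *Let the ordering have period $\chi$, and let a splitting method with memory $\nu$ have factor at most $\theta<1$. Let $J_1,J_2\subseteq S$ be at finite distance at least $D\ge1$, and put $k=\lceil2D/\chi\rceil$. Then*

$$\left|\log\frac{\det A_S\,\det A_{S\setminus(J_1\cup J_2)}}{\det A_{S\setminus J_1}\,\det A_{S\setminus J_2}}\right|\le\frac{4\nu n\,\theta^k}{k(1-\theta)}. \tag{4.1}$$

**Proof:** Take the corresponding alternating sum of (3.2) over the four sets. The numbers $a_i$ cancel. For $j<k$, no set $V$ occurring in $t_j$ meets both $J_1$ and $J_2$, by Lemma 3.2(ii). Hence $t_j$ cancels too. What remains is at most $4\nu n\sum_{j\ge k}\theta^j/j$ in modulus. □

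We first apply this to the test matrices of [2, 10]:

$$A=\frac{I\otimes H+H\otimes I+\mu I}{4+\mu},\qquad H=\operatorname{tridiag}(\alpha,2,\beta)\in\mathbb R^{m\times m}, \tag{4.2}$$

where $0<|\alpha\beta|\le1$ and $\mu\ge0$. They are consistently ordered $H_+$-matrices of order $n=m^2$.

**Theorem 4.2.** *Let $A$ be given by (4.2) with $m\ge4$, and put*

$$s_m=\frac{16\alpha\beta}{(4+\mu)^2}\cos^2\frac\pi{m+1}.$$

*Then, for every $\nu$,*

$$(3\nu m^4)^{-1/(m-3)}\,Y(s_m)\le\theta_\nu(A)\le Y(s_m). \tag{4.3}$$

*The upper bound is the factor of projected SOR with $\omega=\omega(s_m)$. If $\alpha,\beta,\mu$ are fixed, $(\alpha\beta,\mu)\ne(1,0)$ and $\log\nu=o(m)$, then the ratio of the best rate to the rate of this SOR method tends to $1$ as $m\to\infty$.*

**Proof:** The matrix $B$ is diagonally similar to $\sqrt{\alpha\beta}/(4+\mu)$ times the adjacency matrix of the grid. Lemma 2.1(i) gives the upper bound.

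For the lower bound let $w=\lceil m/2\rceil$ and $k=2(m-w-1)$. Then $k$ is even, $k\ge2$, and $m-3\le k\le m-2$. The set

$$S=\{(i,j)\in\mathbb Z^2:\ w+2\le i+j\le w+2+k,\quad 1-w\le i-j\le w\}$$

lies in the grid. It consists of $k+1$ levels $i+j=\text{const}$, with $w$ nodes each. Let $J_1$ and $J_2$ be the first and last levels. Their distance is at least $k$.

When ordered by levels, $A_S$ is block tridiagonal with identity diagonal blocks. Up to the scalars $\alpha/(4+\mu)$ and $\beta/(4+\mu)$, its other blocks are alternately $C$ and $C^T$, where $C$ is the biadjacency matrix of a path with $2w$ vertices. The singular values of $C$ are $2\cos\frac{j\pi}{2w+1}$, $1\le j\le w$.

Use the left singular vectors of $C$ as a basis on the levels of one parity, and the right ones on the other levels. This decouples $A_S$ into $w$ tridiagonal matrices. The principal minor on any $a$ consecutive levels is therefore $\prod_j\Delta_a(x_j)$, where

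$$x_j=\frac{4\alpha\beta}{(4+\mu)^2}\cos^2\frac{j\pi}{2w+1},\qquad \Delta_0=\Delta_1=1,\quad\Delta_{a+1}=\Delta_a-x\Delta_{a-1}.$$

As $4|x_j|<1$, all the numbers $\Delta_a(x_j)$ are positive. The recurrence gives $\Delta_k^2-\Delta_{k+1}\Delta_{k-1}=x^k$. So the quotient in (4.1) equals

$$X=\prod_{j=1}^w\left(1-\frac{x_j^k}{\Delta_k(x_j)^2}\right),$$

and each factor lies in $(0,1)$ because $k$ is even.

Let $\xi_\pm=(1\pm\sqrt{1-4x_1})/2$. Then $x_1=\xi_+\xi_-$ and $\Delta_k(x_1)=\sum_{a=0}^k\xi_+^a\xi_-^{k-a}\le(k+1)\xi_+^k$. Since $2w\ge m$,

$$-\log X\ge\frac{|\xi_-/\xi_+|^k}{(k+1)^2}=\frac{Y(4x_1)^k}{(k+1)^2}\ge\frac{Y(s_m)^k}{(k+1)^2}.$$

It suffices to consider a method with factor $\theta\le Y(s_m)$. Then $\theta\le Y(\cos^2\frac\pi{m+1})$, so $1-\theta\ge\sin\frac\pi{m+1}\ge\frac2{m+1}$. Theorem 4.1 yields

$$Y(s_m)^k\le2\nu m^2(m+1)\frac{(k+1)^2}k\,\theta^k\le3\nu m^4\theta^k .$$

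This proves (4.3). The last statement follows because $Y(s_m)$ then has a limit in $(0,1)$. □

The conclusion is not tied to two dimensions or to constant coefficients.

**Theorem 4.3.** *Fix $d\ge1$ and continuous nonnegative functions $\beta_1,\dots,\beta_d$ on $[0,1]^d$ with $\rho_0:=\max2\sum_a\beta_a\in(0,1)$. Let $A_m=I-B_m$ be symmetric matrices on the naturally ordered grids $\{1,\dots,m\}^d$, where $B_m\ge0$ couples nearest neighbours only and*

$$(B_m)_{x,x+e_a}=\beta_a(x/m)+o(1)$$

*uniformly. If $\log\nu=o(m)$, then $\theta_\nu(A_m)$ and the factor of projected SOR with $\omega=\omega(\rho(B_m)^2)$ both tend to $Y(\rho_0^2)$.*

**Proof:** Row sums give $\rho(B_m)\le\rho_0+o(1)$. By Lemma 2.1(i), both factors are at most $Y(\rho_0^2)+o(1)$.

Let $0<\rho_1<\rho_0$. By continuity there are $c>0$ and numbers $b_a\ge0$ with $2\sum_ab_a=\rho_1$ and the following property. For large $m$ the grid contains a ball of radius $s=\lfloor cm\rfloor$, centred at a node $i$, in which all couplings in direction $a$ are at least $b_a$.

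Choose $k\equiv s\pmod2$ with $k/s\to u:=\sqrt{1-\rho_1^2}$. Weight each walk by the product of its couplings. The walks of length $s$ from $i$ that raise the coordinate sum by $k$ have total weight at least

$$\Big(\frac{\rho_1}2\Big)^s\binom s{(s+k)/2}=\Big(\frac{1-u}{1+u}\Big)^{k/2}e^{o(m)}=Y(\rho_1^2)^{k/2}e^{o(m)},$$

by Stirling's formula. Put $G=A_m^{-1}=\sum_lB_m^l$. There are only $m^d$ nodes, so some node $j$ at distance at least $k$ from $i$ has $G_{ij}^2\ge Y(\rho_1^2)^ke^{o(m)}$.

Take $S=N$, $J_1=\{i\}$ and $J_2=\{j\}$. By Jacobi's identity for complementary minors, the quotient in (4.1) is $1-G_{ij}^2/(G_{ii}G_{jj})$. The diagonal entries of $G$ are at most $1/(1-\rho(B_m))=O(1)$. Hence every method with factor $\theta\le Y(\rho_0^2)$ satisfies $\theta^k\ge Y(\rho_1^2)^ke^{o(m)}$, where the error term does not depend on the method. Take $k$-th roots, let $m\to\infty$, and then let $\rho_1\to\rho_0$. □

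### 4.2 General $M$-matrices

The next bound needs no grid, no symmetry and no large distances. Let $A$ be an irreducible $M$-matrix, with $\rho=\rho(B)$ and $Bv=\rho v$, $v>0$. The numbers

$$P_{ij}=\frac{b_{ij}v_j}{\rho v_i}$$

are the transition probabilities of a Markov chain. For an integer $\ell\ge1$ put

$$g_\ell=\max_i\sum_{s=0}^\ell(P^s)_{ii}=\max_i\sum_{s=0}^\ell\frac{(B^s)_{ii}}{\rho^s}.$$

Call an integer $h$ *admissible* if some node $o$ is reached by the chain within $h$ steps with probability at least $1/n$, from every starting node. All large $h$ are admissible.

**Theorem 4.4.** *Let $A$ be an irreducible $M$-matrix whose ordering has period $\chi$. For all $\nu,\ell\ge1$ and every admissible $h$,*

$$\theta_\nu(A)\ge Y(\sigma),\qquad \sigma=\left(\frac{\rho^{\ell+h}}{8\nu n^3\ell}\right)^{\chi g_\ell/\ell}. \tag{4.4}$$

*If $A$ is symmetric, (4.4) also holds with $h=\ell$, whether or not this value is admissible.*

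**Proof:** Let $o$ be the node in the definition of admissibility. For the last assertion, normalize $\|v\|_2=1$ and choose $o$ with $v_o^2\ge1/n$ instead. Consider any method whose factor is at most $\theta$, where $0<\theta<1$. We have to show that $4\theta/(1+\theta)^2\ge\sigma$.

a) *A colour that is often visited.* Run the chain for $\ell$ steps from $o$. Given that a node is visited, its expected number of visits is at most $g_\ell$, by the strong Markov property. There are $\ell+1$ visits in all, so the expected number of distinct visited nodes is at least $\ell/g_\ell$. Hence there is a colour class $Z$ such that the number $\mathcal V$ of distinct visited nodes of $Z$ satisfies

$$\mathbb E\,\mathcal V\ge\frac\ell{\chi g_\ell}. \tag{4.5}$$

We also get $g_\ell\ge\ell/n$, so $\sigma\le8^{-1/n}\le1-1/n$. Since $4\theta/(1+\theta)^2\ge\theta$, we may assume from now on that $\theta\le1-1/n$.

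b) *A polynomial and an upper bound for it.* Define

$$f(S)=\log\frac{\det A_{S\setminus\{o\}}}{\det A_S},\qquad \Phi(p)=\sum_{S\supseteq N\setminus Z}p^{|S\cap Z|}(1-p)^{|Z\setminus S|}f(S). \tag{4.6}$$

For $p\in[0,1]$, $\Phi(p)$ is the mean of $f$ when each node of $Z$ is kept independently with probability $p$. Since $\det A_{\{o\}}=\det A_\emptyset=1$, (3.2) gives $f=\sum_{k\ge1}f_k/k$, where

$$f_k(S)=t_k(S)-t_k(S\setminus\{o\})-t_k(S\cap\{o\})+t_k(\emptyset).$$

Let $\Phi_k$ be obtained by replacing $f$ with $f_k$ in (4.6). The sum over $S$ is finite, so $\Phi(p)=\sum_k\Phi_k(p)/k$ for every real $p$.

By Lemma 3.2(i), each term of $f_k$ involves at most $k$ nodes of $Z$. Thus $\deg\Phi_k\le\min(k,n)$. By Lemma 3.1, $|\Phi_k|\le4\nu n\theta^k$ on $[0,1]$.

We now evaluate outside this interval, at

$$p=\frac{(1+\theta)^2}{4\theta}>1,\qquad\text{for which}\qquad2p-1=\frac{\theta+\theta^{-1}}2 .$$

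By the extremal property of Chebyshev polynomials, a real polynomial of degree at most $j$ that is bounded by $1$ on $[0,1]$ has modulus at most $(\theta^j+\theta^{-j})/2\le\theta^{-j}$ at this point. Using $\theta\le1-1/n$, we obtain

$$\Phi(p)\le4\nu n\left(\sum_{k\le n}\frac1k+\sum_{k>n}\frac{\theta^{k-n}}k\right)\le4\nu n(n+1)\le8\nu n^2. \tag{4.7}$$

c) *An expansion with nonnegative terms.* For a walk $w$, let $b(w)$ be the product of the entries of $B$ along it, and let $V(w)$ be its set of nodes. If $o\in S$, the Schur complement formula and the Neumann series give

$$\det A_S/\det A_{S\setminus\{o\}}=1-e(S).$$

Here $e(S)<1$ is the total weight of the walks in $S$ that start at $o$ and end on their first return. Expanding $-\log(1-e(S))$ shows that

$$f(S)=\sum_{w:\,V(w)\subseteq S}\frac{b(w)}{\kappa(w)},$$

where $w$ runs over the closed walks of positive length from $o$, and $\kappa(w)$ is the number of returns to $o$. If $o\notin S$, both sides vanish. Grouping the walks by their finitely many node sets gives the polynomial identity

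$$\Phi(p)=\sum_w\frac{b(w)}{\kappa(w)}\,p^{|V(w)\cap Z|}. \tag{4.8}$$

d) *The lower bound.* Keep in (4.8) only the walks that make $\ell$ arbitrary steps and then reach $o$ for the first time within $h$ further steps. No step is added if the walk is already at $o$. These walks have $\kappa(w)\le\ell$. The weight of a closed walk is its probability under $P$ times $\rho$ raised to its length. Since $p>1$, Jensen's inequality and (4.5) give

$$\Phi(p)\ge\frac{\rho^{\ell+h}}{n\ell}\,\mathbb E\,p^{\mathcal V}\ge\frac{\rho^{\ell+h}}{n\ell}\,p^{\ell/(\chi g_\ell)}. \tag{4.9}$$

For the last assertion keep instead all closed walks of length $2\ell$. They have $\kappa(w)\le\ell$, because $B$ has zero diagonal. Let $c_j(t)$ be the sum of $b(w)\,t^{|V(w)\cap Z|}$ over the walks of length $\ell$ from $o$ to $j$. Symmetry and two applications of the Cauchy–Schwarz inequality give

$$\ell\,\Phi(p)\ge\sum_jc_j(p)c_j(1)\ge\sum_jc_j(\sqrt p)^2\ge\Big(\sum_jc_j(\sqrt p)\,v_j\Big)^2=\rho^{2\ell}v_o^2\big(\mathbb E\,p^{\mathcal V/2}\big)^2 .$$

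By Jensen's inequality, the final bound in (4.9) then holds with $h=\ell$.

Comparing (4.7) with (4.9) gives $1/p\ge\sigma$, as required. □

### 4.3 The square-root law

Put $\delta=-\log\rho$. By (2.3), Theorem 4.4 implies

$$-\log\theta_\nu(A)\le2\sqrt{e^\eta-1},\qquad \eta=\chi g_\ell\left[\Big(1+\frac h\ell\Big)\delta+\frac{\log(8\nu n^3\ell)}\ell\right]. \tag{4.10}$$

Suppose that $A$ is symmetric, that $\delta\le1$, and that $(B^s)_{ii}\le u_s$ for all $i$ and $s\ge0$. Let $s_0=2\lceil1/\delta\rceil$. Since $s_0$ is even, the spectral theorem gives $(P^s)_{ii}\le(P^{s_0})_{ii}$ for $s\ge s_0$. Also $\rho^{-s}\le e^4$ for $s\le s_0$. Therefore

$$g_\ell\le\sum_{s=0}^{s_0}\rho^{-s}u_s+e^4\ell\,u_{s_0}. \tag{4.11}$$

**Corollary 4.1.** *Let $A$ be an irreducible symmetric $M$-matrix whose ordering has period $\chi$. Suppose that, for some $c>0$ and $d>2$,*

$$(B^s)_{ii}\le c\,s^{-d/2}\quad(i\in N,\ s\ge1),\qquad\delta\le1,\qquad\log(\nu n)\le\delta^{1-d/2}.$$

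*Then every splitting method with memory $\nu$ has rate at most $C\sqrt\delta$, where $C$ depends only on $c$, $d$ and $\chi$. Projected SOR with $\omega=\omega(\rho^2)$ has rate at least $\sqrt{2\delta}$.*

**Proof:** Take $h=\ell=\lceil\delta^{-d/2}\rceil$. By (4.11), $g_\ell$ is bounded in terms of $c$ and $d$. The bracket in (4.10) is $O(\delta)$, so $\eta=O(\delta)$. The last claim follows from Lemma 2.1(ii) and (2.3). □

The first hypothesis is the usual on-diagonal estimate for diffusion in $d$ dimensions. It holds for the return probabilities $u_s$ of simple random walk on $\mathbb Z^d$, for every $d\ge1$ [14]. For that walk and $d\ge3$ put $G_d=\sum_{s\ge0}u_s$. It is known that $G_3=1.5163\ldots$ [6].

**Corollary 4.2.** *Let $A$ be the normalized $(2d+1)$-point Dirichlet Laplacian on $\{1,\dots,m\}^d$, consistently ordered. Let $d$ be fixed and $\nu$ be bounded by a power of $m$. Denote by $\Lambda_m$ the ratio of $-\log\theta_\nu(A)$ to the rate of projected SOR with Young's parameter. Then $\Lambda_m\ge1$, and*

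$$\limsup_{m\to\infty}\Lambda_m\le\sqrt{G_d}\quad(d\ge3),\qquad\Lambda_m=O\big(\sqrt{\log m}\big)\quad(d=2).$$

*In particular, the bound for $d=3$ is less than $1.24$.*

**Proof:** Here $\rho=\cos\frac\pi{m+1}$ and $\delta\sim\pi^2/(2m^2)$. The SOR rate is asymptotic to $2\sqrt{2\delta}$, by Lemma 2.1(i) and (2.3). The entries $(B^s)_{ii}$ are at most the return probabilities $u_s$ on $\mathbb Z^d$.

Let $d\ge3$, $\ell=\lceil m^{5/2}\rceil$ and $h=\lceil m^{9/4}\rceil$. By (4.11) and dominated convergence, $g_\ell\le G_d+o(1)$.

We check that $h$ is admissible for large $m$. The eigenvalues $\pm\rho$ of $B$ are simple, and the others have modulus at most $\rho(1-c'm^{-2})$ for some $c'>0$. The unit Perron vector is a product of sines, so its entries are bounded below by a fixed power of $1/m$. Choose $o$ with $v_o^2\ge1/n$. For any node $i$, let $s\in\{h-1,h\}$ have the parity of the distance from $i$ to $o$. Then

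$$(P^s)_{io}=\frac{v_o}{v_i}\Big(2v_iv_o+O\big(e^{-c'm^{1/4}}\big)\Big)\ge\frac1n$$

for large $m$. Thus (4.10) applies with $\eta\le(2G_d+o(1))\delta$, which proves the claim.

For $d=2$ take $h=\ell=\lceil m^2\log m\rceil$. Then $g_\ell=O(\log m)$ by (4.11), and $\eta=O(\delta\log m)$. □

The case $\alpha\beta=1$, $\mu=0$ of (4.2) is diagonally similar to the two-dimensional Laplacian. The lower bounds use $A$ only through its graph, its ordering and its principal minors. Hence the estimate for $d=2$ covers this case as well.

## 5 The best MAAOR method for linear systems

For $Az=-q$, the MAAOR iteration matrix is $\mathcal L_{R,\Omega}=I-(I-RL)^{-1}\Omega A$.

Call the ordering *connected* if every row of $L$ except the first is nonzero. The natural ordering of (4.2) is connected. Every irreducible matrix has a connected ordering: list the nodes by increasing directed distance to a chosen first node.

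**Theorem 5.1.** *Let $A$ be an irreducible $M$-matrix in a connected ordering. There are positive diagonal matrices $R,\Omega$ such that $\mathcal L_{R,\Omega}^{\,n}=0$.*

*The same holds, with real diagonal $R$ and positive diagonal $\Omega$, for all $H_+$-matrices with this zero pattern outside the zero set of a nonzero polynomial in their free entries.*

**Proof:** Partition $A$ and define $v$ and $c$ by

$$A=\begin{bmatrix}A'&-a\\-b^T&1\end{bmatrix},\qquad v=\begin{bmatrix}v'\\1\end{bmatrix},\quad v'=A'^{-1}a,\qquad c^T=b^TA'^{-1}.$$

Then $Av=\tau e_n$ with $\tau=\det A/\det A'$. We assume that

$$v_i\ne0\ \text{ and }\ c_i\ne0\quad(i<n),\qquad(Lv)_i\ne0\quad(i\ge2). \tag{5.1}$$

For an irreducible $M$-matrix, $v'$ and $c$ are positive. This follows from the Neumann series of $A'^{-1}$, since there are simple paths from each node to $n$ and from $n$ to each node. The connected ordering then gives $(Lv)_i>0$ for $i\ge2$. The quantities in (5.1) are rational functions of the entries, so on the given pattern (5.1) can fail only on the zero set of a nonzero polynomial.

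Put $d_i=(Lv)_i/v_i$ and $F=\operatorname{diag}(d_i)-L$. The matrix $F$ is lower triangular, $Fv=0$, and $d_1$ is its only zero diagonal entry. Its leading block $F'$ of order $n-1$ therefore has kernel spanned by $v'$. Put $K=F'A'^{-1}$.

a) *There is a real nonsingular diagonal matrix $Q$ of order $n-1$, with any prescribed signs, such that no eigenvector $y$ of $QK$ satisfies $c^Ty=0$.*

Suppose that $QKy=\lambda y$, $y\ne0$ and $c^Ty=0$. If $\lambda=0$, then $y$ is a multiple of $A'v'$. This is impossible, because $c^TA'v'=(Lv)_n\ne0$.

So $\lambda\ne0$. Let $J$ be the support of $y$. As $c$ has no zero entry, $|J|\ge2$, and $y$ determines a point of a complex projective space of dimension $|J|-2$. Moreover,

$$Q_{ii}=\frac{\lambda y_i}{(Ky)_i}\qquad(i\in J).$$

These $|J|$ entries thus lie in the image of a rational map from a space of dimension $|J|-1$, so they satisfy a nonzero polynomial equation. There are finitely many sets $J$, and a nonzero polynomial cannot vanish on an open real orthant. This proves (a). Fix such a $Q$ with $Q_{11}>0$ and $Q_{ii}d_i>0$ for $2\le i<n$.

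b) *A family of splittings.* For $f=(f',f_n)\in\mathbb R^n$ and $\varepsilon\ne0$ let

$$M=\operatorname{diag}(Q,\varepsilon^{-1})F+\operatorname{diag}\Big(\frac{\varepsilon f_1}{v_1},\dots,\frac{\varepsilon f_{n-1}}{v_{n-1}},f_n\Big).$$

Then $(M-\lambda A)v=(\varepsilon f',\,f_n-\lambda\tau)$. Replace the last column of $M-\lambda A$ by this vector, divide that column by $\varepsilon$, and multiply the last row by $\varepsilon$. The determinant is unchanged, so

$$\det(M-\lambda A)=\det\begin{bmatrix}QF'+\varepsilon\operatorname{diag}(f_i/v_i)_{i<n}-\lambda A'&f'\\-(1-\varepsilon\lambda)b^T&f_n-\lambda\tau\end{bmatrix}. \tag{5.2}$$

The right side is a polynomial in $(\lambda,f,\varepsilon)$. It has degree $n$ in $\lambda$, with leading coefficient $(-1)^n\det A$. At $\varepsilon=0$ it equals

$$\det(QF'-\lambda A')\Big(f_n-\lambda\tau+c^T(QK-\lambda I)^{-1}f'\Big),$$

which is affine in $f$.

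Suppose that its linear part vanishes identically in $\lambda$ for some $f$. Expansion at $\lambda=\infty$ gives $f_n=0$ and $c^T(QK)^jf'=0$ for all $j\ge0$. If $f'\ne0$, the complex invariant subspace generated by $f'$ contains an eigenvector annihilated by $c^T$, contrary to (a). So at $\varepsilon=0$ the map from $f$ to the coefficients of $\lambda^0,\dots,\lambda^{n-1}$ is an affine bijection of $\mathbb R^n$.

c) *Choice of the parameters.* By the implicit function theorem, for small $|\varepsilon|$ there is a bounded real $f(\varepsilon)$ such that

$$\det(M-\lambda A)=(1-\lambda)^n\det A. \tag{5.3}$$

Take $\varepsilon\ne0$ small and of the sign of $d_n$. Then $M_{ii}>0$ for $i\ge2$. Since $\det M=\det A>0$, also $M_{11}>0$. Put

$$\Omega=\operatorname{diag}(M_{ii})^{-1},\qquad R=\Omega\operatorname{diag}(Q,\varepsilon^{-1}).$$

Then $M=\Omega^{-1}(I-RL)$, and (5.3) says that $I-M^{-1}A$ is nilpotent. For an $M$-matrix, $Q$ and $\varepsilon$ are positive, and hence so is $R$. □

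**Remark 5.1.** With these parameters, linear MAAOR terminates within $n$ sweeps for all data. Projected MAAOR does so when $z^*>0$ and the starting vector is sufficiently close to $z^*$. These are statements about exact arithmetic. The construction uses very large and very small parameters, and no numerical stability is claimed.

## 6 Examples

**Example 6.1:** Table 1 evaluates Theorem 4.2 for some of the matrices tested in [10]. By Young's relation, the factor of projected Gauss–Seidel is $|s_m|$.

| $\alpha\beta$ | $\mu$ | Projected Gauss–Seidel | Best splitting method |
|---|---|---|---|
| $1$ | $2$ | $0.4444$ | $0.1459$ |
| $1$ | $4$ | $0.2500$ | $0.0718$ |
| $3/4$ | $0$ | $0.7500$ | $0.3333$ |
| $3/4$ | $2$ | $0.3333$ | $0.1010$ |
| $3/4$ | $4$ | $0.1875$ | $0.0519$ |
| $-1$ | $0$ | $1$ | $0.1716$ |

Table 1: Limits of the factors for (4.2) as $m\to\infty$. Projected SOR attains the last column.

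**Example 6.2 (Theorem 4.4 can be asymptotically exact):** Let $B$ be $2\rho/n$ times the adjacency matrix of the complete bipartite graph with two parts of size $n/2$, listed one after the other. Then $\chi=2$, $g_\ell\le1+\ell/n$, and $h=2$ is admissible. Fix $\rho\in(0,1)$ and $\nu$, and take $\ell=\lceil\sqrt n\rceil$. As $n\to\infty$, the bound (4.4) tends to $Y(\rho^2)$, which is the factor of projected SOR.

**Example 6.3 (Gauss–Seidel can be asymptotically best):** Let $B$ be the matrix of a directed cycle of even length $n$, with all weights equal to $b\in(0,1)$, in red–black order. Projected Gauss–Seidel has factor $b^2$. All proper principal minors equal $1$, and $\det A=1-b^n$. Theorem 4.1 with two opposite nodes gives

$$b^2\Big(\frac{1-b^2}{8\nu}\Big)^{2/n}\le\theta_\nu(A)\le b^2 .$$

Here the conclusion reached in [10] for majorizers is asymptotically true for the actual operators.

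**Example 6.4 (a small matrix can escape the square-root law):** Let $2b^2=1-\varepsilon$ and

$$A=\begin{bmatrix}1&0&-b\\0&1&-b\\-b&-b&1\end{bmatrix},\qquad M_0=\begin{bmatrix}4&0&0\\0&12&0\\-ub&-ub&t\end{bmatrix}.$$

For $t>0$ this is a MAAOR splitting. Its eigenvalues for $S=N$ are $1+s$, where $s$ is a root of

$$48t\,s^3+\big(48+16t-8(1-\varepsilon)u\big)s^2+\big(16+t-(1-\varepsilon)(u+8)\big)s+\varepsilon .$$

We require this polynomial to equal $48t(s+\eta)^3$. Substituting $\varepsilon=48t\eta^3$ leaves two equations for $(t,u)$. At $\eta=0$ they have the solution $(2,10)$, with Jacobian determinant $-8$. Hence they are solvable for all small $\eta>0$.

At $\eta=0$, the subsets of $\{1,2\}$ and the set $\{3\}$ give the nonzero eigenvalues $3/4$, $11/12$ and $1/2$. The sets $\{1,3\}$ and $\{2,3\}$ give the equations $8s^2+s+\frac12=0$ and $24s^2+9s+\frac12=0$. All the resulting eigenvalues have modulus at most $\sqrt{15/16}$. By continuity, the factor for small $\eta$ is

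$$1-\eta=1-(1+o(1))(\varepsilon/96)^{1/3},$$

whereas Young's factor is $1-(2+o(1))\sqrt\varepsilon$. Thus a bound of order $\sqrt\delta$ cannot hold for all consistently ordered symmetric $M$-matrices without further hypotheses, such as those of Corollary 4.1.

## 7 Concluding remarks and discussion

It was observed in [10] that the linear system and the LCP lead to the same majorizer, and hence to the same best parameters for it. For the actual operators the two problems differ sharply. For the $M$-matrices in (4.2), the optimal MAAOR factor is zero for the linear system and is asymptotically Young's factor for the LCP. The difference arises because one set of parameters must serve every possible support.

The lower bounds also address the comparison of projected and modulus-based methods left open in [10]. Under the hypotheses of the asymptotic statements in Theorems 4.2 and 4.3, no modulus-based AOR method has an asymptotically better rate than scalar projected SOR, whatever its matrix parameters. This SOR method is also globally convergent there. In the symmetrizable cases this is Cryer's theorem [5], and for $\alpha\beta<0$ it follows from [10], since then $\omega<1$.

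The bounds concern the worst nondegenerate $q$ and the class of Definition 2.1. That class does not include alternating sweep directions, multilevel corrections, or parameters that change during the iteration, as in the adaptive method of [19]. Within the class, two questions remain open for the unshifted Laplacian: whether the factor $\sqrt{\log m}$ can be removed for $d=2$, and whether $\sqrt{G_d}$ can be replaced by $1$ for $d\ge3$.

## References

[1] Arjevani, Y., Shalev-Shwartz, S., Shamir, O.: On lower and upper bounds in smooth and strongly convex optimization. J. Mach. Learn. Res. **17** (2016)

[2] Bai, Z.-Z.: Modulus-based matrix splitting iteration methods for linear complementarity problems. Numer. Linear Algebra Appl. **17**, 917–933 (2010)

[3] Barvinok, A.: Combinatorics and Complexity of Partition Functions. Springer, Cham (2016)

[4] Cottle, R. W., Pang, J.-S., Stone, R. E.: The Linear Complementarity Problem. Academic Press, New York (1992)

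[5] Cryer, C. W.: The solution of a quadratic programming problem using systematic overrelaxation. SIAM J. Control **9**, 385–392 (1971)

[6] Finch, S. R.: Mathematical Constants. Cambridge University Press, Cambridge (2003)

[7] Friedland, S.: Inverse eigenvalue problems. Linear Algebra Appl. **17**, 15–51 (1977)

[8] Hadjidimos, A.: The matrix analogue of the scalar AOR iterative method. J. Comput. Appl. Math. **288**, 366–378 (2015)

[9] Hadjidimos, A., Lapidakis, M., Tzoumas, M.: On iterative solution for linear complementarity problem with an $H_+$-matrix. SIAM J. Matrix Anal. Appl. **33**, 97–110 (2012)

[10] Hadjidimos, A., Tzoumas, M.: The solution of the linear complementarity problem by the matrix analogue of the accelerated overrelaxation iterative method. Numer. Algor. **73**, 665–684 (2016)

[11] Kahan, W.: Gauss–Seidel Methods of Solving Large Systems of Linear Equations. Ph.D. Thesis, University of Toronto (1958)

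[12] Karl, H., Karl, S.: Zur iterativen Lösung von linearen Gleichungssystemen. arXiv:1301.2481 (2013)

[13] Kumar, B., Sengar, A. K. S., Deepmala: Projection-based and modulus-based equivalent reformulations of the linear complementarity problem and corresponding iterative methods: a review. arXiv:2611.23948 (2026)

[14] Lawler, G. F., Limic, V.: Random Walk: A Modern Introduction. Cambridge University Press, Cambridge (2010)

[15] Mezzadri, F.: On the equivalence between some projected and modulus-based splitting methods for linear complementarity problems. Calcolo **56** (2019)

[16] Nemirovsky, A. S., Yudin, D. B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)

[17] Nisan, N., Szegedy, M.: On the degree of Boolean functions as real polynomials. Comput. Complexity **4**, 301–313 (1994)

[18] Regts, G.: Absence of zeros implies strong spatial mixing. Probab. Theory Related Fields **186**, 621–641 (2023)

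[19] Sengar, A. K. S., Kumar, B., Deepmala: Safeguarded spectral acceleration of projected splitting methods for linear complementarity problems. arXiv:2612.14507 (2026)

[20] Wang, X.: Pole placement by static output feedback. J. Math. Systems Estim. Control **2**, 205–218 (1992)

[21] Young, D. M.: Iterative Solution of Large Linear Systems. Academic Press, New York (1971)
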